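\documentclass[envcountsect]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}

\newcommand{\li}{\liminf_{n \to \infty}}
\newcommand{\ls}{\limsup_{n \to \infty}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\rat}{{\mathbb Q}}
\newcommand{\real}{{\mathbb R}}
\newcommand{\Words}{{\mathcal R}}
\newcommand{\MeanPayoff}{{\sf MeanPayoff}}
\newcommand{\DiscSum}{{\sf DiscSum}}
\newcommand{\LimInf}{{\sf LimInf}}
\newcommand{\WAvg}{{\sf WeightedAvg}}
\newcommand{\Disc}{{\sf Disc}}
\newcommand{\val}{\mathit{val}}

\begin{document}
\pagestyle{plain}

\title{On Memoryless Quantitative Objectives\\ with Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A sequence of coefficients with nonzero partial sums defines a payoff function
for games on finite graphs: the limit inferior of the weighted averages of the
rewards. Chatterjee, Doyen and Singh asked when both players have memoryless
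optimal strategies for this function. They settled the case of a converging
series, found a necessary condition for bounded coefficients, and left unbounded
coefficients open. We give a necessary and sufficient condition that assumes
nothing about the signs or the growth of the coefficients. Exactly three
families occur. They have the same game values as the discounted sum, the mean
payoff, and the least reward seen infinitely often.

We also classify the much larger class of payoff functions that are normalized,
positively homogeneous and superadditive, which includes the lower limits of
arbitrary linear averages. Such a function gives both players memoryless
strategies that are optimal from all states if and only if it is a discounted
sum in which the minimizer selects one of two discount factors in each round, or
a long-run expectile of the rewards.
\end{abstract}

\section{Introduction}

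Games on finite graphs are a standard model of a system that interacts forever
with its environment. Two players move a token along edges that carry rewards,
and a payoff function turns the resulting sequence $w = w_0 w_1 \dots$ into a
number, which player~1 wants to be large and player~2 wants to be small. Three
classical payoff functions are
\begin{gather*}
\DiscSum_\lambda(w) = (1-\lambda)\sum_{i=0}^{\infty}\lambda^i w_i, \qquad
\MeanPayoff(w) = \li \frac1n \sum_{i=0}^{n-1} w_i, \\
\LimInf(w) = \li w_n .
\end{gather*}
For each of them, both players can play optimally by looking at the current
state only~\cite{Sha53,EM79,GZ04}. Such strategies are called \emph{memoryless}.

To find out how special this property is, Chatterjee, Doyen and
Singh~\cite{CDS11} considered the functions
\[
\WAvg(w) = \li \frac{\sum_{i<n} c_i w_i}{\sum_{i<n} c_i},
\]
where the coefficients $c_i$ have nonzero partial sums. They showed that when
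$\sum c_i$ converges, only the discounted sum has memoryless optimal strategies.
When the series diverges and the coefficients are bounded, they showed that such
strategies force $\WAvg$ to agree with the mean payoff on ultimately periodic
words. For unbounded coefficients they ruled out $c_n = 2^n$ and left the
characterization as an open question.

In this paper we answer that question, and we extend the characterization to
averages that do not come from a single sequence of coefficients. Let
\[
d_n = \sum_{i<n} c_i, \qquad s_n = \sum_{i<n} \abs{c_i}, \qquad
V_n = \abs{c_0} + \sum_{0<i<n} \abs{c_i - c_{i-1}}, \qquad
\theta_n = \frac{\abs{c_n}}{s_{n+1}} .
\]
We prove the following for turn-based games on finite graphs.
\begin{enumerate}
\item (Theorem~\ref{thm:weighted}.) For real coefficients with nonzero partial
sums, both players have memoryless optimal strategies for $\WAvg$ in all games
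if and only if one of these conditions holds:
\begin{itemize}
\item[(D)] $c_n = c_0\lambda^n$ for all $n$, for some $0 \le \lambda < 1$;
\item[(M)] $\abs{d_n}/s_n \to 1$ and $V_n/s_n \to 0$;
\item[(L)] $\abs{d_n}/s_n \to 1$, and
$\ls \min\{\theta_n,\dots,\theta_{n+k-1}\} = 1$ for every $k \ge 1$.
\end{itemize}
The values and the memoryless optimal strategies are then those of
$\DiscSum_\lambda$, $\MeanPayoff$ and $\LimInf$, respectively.

\item (Theorem~\ref{thm:lower}.) Consider any payoff function that is
normalized, positively homogeneous and superadditive. Examples are the functions
$\li \sum_i a_{n,i} w_i$, for any matrix with absolutely summable rows of
sum~$1$. Both players have, in all games, memoryless strategies that are optimal
from all states if and only if the function is a discounted sum with two discount
factors or a long-run expectile. Both families are defined in
Section~\ref{sec:lower}, and all values of their parameters are realized by
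matrices.
\end{enumerate}

So the discounted sum and the mean payoff are not the only memoryless weighted
averages: there is exactly one further family, which contains $c_n = n!$. The
first result is also new for bounded coefficients. Agreement with the mean payoff
on ultimately periodic words is stated in~\cite[Theorem~4.1]{CDS11} as necessary
and sufficient, but Section~\ref{sec:examples} shows that it is not sufficient.
Condition~(M) replaces it. The second result explains the list of three:
$\MeanPayoff$ and $\LimInf$ are the endpoints of an interval of memoryless payoff
functions, whose interior no weighted average can reach.

General criteria for memoryless optimal strategies were given by Gimbert and
Zielonka~\cite{GZ04,GZ05}, and we use their monotonicity argument.
Kozachinskiy~\cite{Koz21} characterized the memoryless payoff functions that are
continuous. His theorem covers our discounted sums when both factors are
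below~$1$, but not the long-run functions, which are discontinuous. Dohmen and
Trivedi~\cite{DT21} showed that past-discounted payoffs, which correspond to
$c_n = \lambda^n$ with $\lambda>1$, can require memory. In Markov decision
processes, Neyman~\cite{Ney23} obtained stationary optimal strategies for the
linear evaluations that lie between the lower and the upper mean payoff, and
Flesch et al.~\cite{FPSV26} showed that other finitely additive evaluations may
have no optimal strategy.

Several of the objects in our classification are known from other fields.
Condition~(M) is essentially Lorentz's condition for a summation method to be
strongly regular~\cite{Lor48}. Taking the worse of two discount factors in each
round is Wakai's model of utility smoothing~\cite{Wak08}. Expectiles were
introduced by Newey and Powell~\cite{NP87}, and they are the only coherent
law-invariant risk measures with convex level sets~\cite{Zie16,DBBZ16}.
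Lemma~\ref{lem:expectile} is a counterpart of that theorem for words, in which
invariance under reordering the rewards is a conclusion instead of a hypothesis.

\section{Definitions}

\noindent{\bf Game graphs.}
A \emph{game graph} has a finite set $Q$ of states, each owned by player~1 or by
player~2, and finitely many edges, each labelled by a rational reward. Every
state has an outgoing edge. Parallel edges are allowed, as in the examples
of~\cite{CDS11}. In a \emph{one-player} graph, all states have the same owner.

\smallskip\noindent{\bf Plays and strategies.}
A \emph{play} is an infinite path. A \emph{strategy} of a player selects an
outgoing edge after every finite path that ends in a state of that player. It is
\emph{memoryless} if the selected edge depends only on that state.

The rewards along a play form a word in the set $\Words$ of infinite words over
$\rat$ with finitely many distinct letters. We write $w[i,j)$ for
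$w_i \dots w_{j-1}$, and $(a,b)$ for the two-letter word $ab$. Sums, multiples and
inequalities of words are taken letter by letter, and $w+b$ adds the number $b$
to every letter. A word is \emph{regular} if it has the form $yu^\omega$ with
$y,u$ finite and $u$ nonempty. Two memoryless strategies always produce a regular
word.

\smallskip\noindent{\bf Payoff functions, optimal strategies.}
A \emph{payoff function} is a map
$\phi : \Words \to \real \cup \{-\infty,+\infty\}$. Let $\phi(q,\sigma,\pi)$ be
the payoff of the play from $q$ under strategies $\sigma$ of player~1 and $\pi$
of player~2. We call $\phi$ \emph{memoryless} if every game graph has memoryless
strategies $\sigma^*,\pi^*$ such that
\begin{equation}\label{eq:saddle}
\phi(q,\sigma,\pi^*) \le \phi(q,\sigma^*,\pi^*) \le \phi(q,\sigma^*,\pi)
\qquad \text{for all } q,\sigma,\pi .
\end{equation}
Such strategies are \emph{optimal}, and the middle term is the \emph{value}
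of~$q$. We call $\phi$ \emph{weakly memoryless} if, in every one-player graph of
either player and from every state, the owner attains the best possible payoff
with a memoryless strategy, which may depend on the initial state. Memoryless
functions are weakly memoryless.

\smallskip\noindent{\bf Lower averages.}
A payoff function $\phi$ is a \emph{lower average} if it is
\begin{itemize}
\item normalized: $\phi(a^\omega) = a$ for all $a \in \rat$;
\item positively homogeneous: $\phi(\alpha w) = \alpha\phi(w)$ for all rational
$\alpha>0$;
\item superadditive: $\phi(u+v) \ge \phi(u)+\phi(v)$ whenever $\phi(u)$ and
$\phi(v)$ are finite.
\end{itemize}
A \emph{matrix payoff} is a function $\li \sum_i a_{n,i}w_i$, where each row
$(a_{n,i})_{i \ge 0}$ is absolutely summable and has sum~$1$. Every weighted
average is a matrix payoff, and every matrix payoff is a lower average.

Nearly all our necessary conditions come from one family of graphs.

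\begin{lemma}\label{lem:flower}
Let $\phi$ be weakly memoryless.
\begin{enumerate}
\item If $y$ is a finite word, $U$ is a finite set of nonempty finite words, and
$w \in yU^\omega$, then
$\min_{u \in U}\phi(yu^\omega) \le \phi(w) \le \max_{u \in U}\phi(yu^\omega)$.
\item If $\phi$ is a lower average, then $\min w \le \phi(w) \le \max w$, we have
$\phi(w+b) = \phi(w)+b$ for $b \in \rat$, and $u \le v$ implies
$\phi(u) \le \phi(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a path labelled $y$ that ends in a state $q$, and attach to $q$ one cycle
labelled $u$ for each $u \in U$. From the start of the path, $w$ labels a play,
and the memoryless strategies produce exactly the words $yu^\omega$. Giving the
graph to each player in turn proves the first item.

Taking $y$ empty and $U$ the set of letters of $w$ gives
$\min w \le \phi(w) \le \max w$. So $\phi$ is finite. Superadditivity now gives
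$\phi(w+b) \ge \phi(w)+b$ and $\phi(w) \ge \phi(w+b)-b$. If $u \le v$, it gives
$\phi(v) \ge \phi(u)+\phi(v-u) \ge \phi(u)$.
\qed
\end{proof}

\section{Memoryless Lower Averages}\label{sec:lower}

This section determines all memoryless lower averages. We first describe the two
families that occur.

\smallskip\noindent{\bf Two discount factors.}
For $0 \le \lambda \le \mu \le 1$ and a reward $a$, let
\[
f_a(x) = \min\{(1-\lambda)a+\lambda x,\ (1-\mu)a+\mu x\} =
\begin{cases} a+\lambda(x-a) & \text{if } x \ge a,\\
              a+\mu(x-a) & \text{if } x \le a. \end{cases}
\]
This map is nondecreasing and $\mu$-Lipschitz, and $f_a(x)$ lies between $a$ and
$x$. For a finite word $y = y_0 \dots y_{n-1}$, let
$f_y = f_{y_0} \circ \dots \circ f_{y_{n-1}}$. If $\lambda<1$, we define
\[
\Disc_{\lambda,\mu}(w) = \lim_{n \to \infty} f_{w[0,n)}(w_n).
\]
The limit exists by Lemma~\ref{lem:nested} below. For example,
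$\Disc_{\lambda,\lambda} = \DiscSum_\lambda$ and $\Disc_{0,1}(w) = \min w$.

\smallskip\noindent{\bf Long-run expectiles.}
Let $\kappa \in [1,\infty]$, with $1/\infty = 0$. For a nonempty finite word $u$,
put
\[
H_u(x) = \sum_i \min\{u_i-x,\ (u_i-x)/\kappa\}.
\]
The \emph{expectile} $e_\kappa(u)$ is the unique zero of $H_u$ in
$[\min u,\max u]$. In all cases, $H_u(x) \ge 0$ if and only if
$x \le e_\kappa(u)$. For finite $\kappa$, the function $H_u$ is strictly
decreasing, with slope at most $-\abs{u}/\kappa$. Note that $e_1(u)$ is the mean
of $u$, that $e_\infty(u) = \min u$, and that $e_\kappa(0,1) = 1/(1+\kappa)$.

A payoff function $\phi$ is a \emph{long-run $\kappa$-expectile} if for all
$w \in \Words$ and all $k \ge 1$,
\begin{equation}\label{eq:window}
\li e_\kappa\bigl(w[n,n+k)\bigr) \;\le\; \phi(w) \;\le\;
\ls e_\kappa\bigl(w[n,n+k)\bigr).
\end{equation}
Taking $k = \abs{u}$ shows that then $\phi(yu^\omega) = e_\kappa(u)$. The
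functions $\MeanPayoff$ and $\LimInf$ satisfy~\eqref{eq:window} with $\kappa=1$
and $\kappa=\infty$, respectively.

\begin{theorem}\label{thm:lower}
A lower average $\phi$ is memoryless if and only if
\begin{enumerate}
\item $\phi = \Disc_{\lambda,\mu}$ for some $0 \le \lambda \le \mu \le 1$ with
$\lambda<1$, or
\item $\phi$ is a long-run $\kappa$-expectile for some $\kappa \in [1,\infty]$.
\end{enumerate}
Every such pair $(\lambda,\mu)$ and every such $\kappa$ occurs for a matrix payoff
whose rows are nonnegative and finitely supported.
\end{theorem}

We begin with the convergence of the discounted family, and then treat the two
directions of the theorem in turn.

\begin{lemma}\label{lem:nested}
Let $0 \le \lambda \le \mu \le 1$ with $\lambda<1$. For $w \in \Words$, let
$\ell = \LimInf(w)$ and $W = \max w$, and let $N$ be such that $w_i \ge \ell$ for
all $i \ge N$. The intervals
\[
I_n = \bigl[f_{w[0,n)}(\ell),\ f_{w[0,n)}(W)\bigr], \qquad n \ge N,
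\]
have a single common point, which is $\Disc_{\lambda,\mu}(w)$. This number is
continuous in $\mu \in [\lambda,1]$, and
$\Disc_{\lambda,\mu}(aw) = f_a(\Disc_{\lambda,\mu}(w))$.
\end{lemma}

\begin{proof}
For $i \ge N$, the map $f_{w_i}$ sends $[\ell,W]$ into itself, so the intervals
are nested. All maps $f_a$ are $1$-Lipschitz, and $f_\ell$ is $\lambda$-Lipschitz
on $[\ell,W]$. Hence $I_n$ has length at most $\lambda^{r_n}(W-\ell)$, where $r_n$
counts the occurrences of $\ell$ in $w[N,n)$. We have $r_n \to \infty$ and
$f_{w[0,n)}(w_n) \in I_n$, so the limit exists and is the common point. The
endpoints of $I_n$ are continuous in $\mu$, and the bound on the length does not
depend on $\mu$. This gives continuity in~$\mu$. The last identity follows from
the continuity of $f_a$.
\qed
\end{proof}

\subsection{Necessary conditions}

The next lemma is the only place where we need one strategy to be optimal from
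several states. Its first step is the monotonicity argument of~\cite{GZ05}.

\begin{lemma}\label{lem:recursion}
Let $\phi$ be a memoryless lower average, and put $\lambda = \phi(01^\omega)$ and
$\mu = -\phi(0(-1)^\omega)$. Then $0 \le \lambda \le \mu \le 1$, and
$\phi(av) = f_a(\phi(v))$ for every reward $a$ and every regular word $v$.
\end{lemma}

\begin{proof}
Let $u,v$ be regular with $\phi(u)<\phi(v)$. Consider a graph of player~1 in which
a state $q$ has exactly two plays, labelled $u$ and $v$ and never returning
to~$q$, and a state $q'$ has a single edge, labelled $a$ and leading to $q$. An
optimal memoryless strategy chooses $v$ at $q$. It is also optimal from $q'$, so
$\phi(au) \le \phi(av)$.

By Lemma~\ref{lem:flower}, $\lambda$ and $\mu$ lie in $[0,1]$. By superadditivity,
$0 = \phi(0^\omega) \ge \lambda-\mu$. For rational $x$, Lemma~\ref{lem:flower} and
homogeneity give
$\phi(ax^\omega) = a+\phi(0(x-a)^\omega) = f_a(x)$. Now take rationals
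$x<\phi(v)<x'$. The first paragraph yields $f_a(x) \le \phi(av) \le f_a(x')$, and
we let $x$ and $x'$ tend to $\phi(v)$.
\qed
\end{proof}

When $\lambda=1$, all maps $f_a$ are the identity, and $\phi$ ignores prefixes of
regular words. We now show that such a function cannot see the order of the
rewards in a cycle.

\begin{lemma}\label{lem:expectile}
Let $\phi$ be a weakly memoryless lower average such that
$\phi(yu^\omega) = \phi(u^\omega)$ for all regular words $yu^\omega$. Then $\phi$
is a long-run $\kappa$-expectile for some $\kappa \in [1,\infty]$.
\end{lemma}

\begin{proof}
Let $P$ be the set of nonempty finite words $u$ with $\phi(u^\omega) \ge 0$. It
contains all nonnegative words, and it has three closure properties.
\begin{itemize}
\item[(a)] It is closed under rotation, since $(yz)^\omega = y(zy)^\omega$.
\item[(b)] It is closed under multiplication by positive rationals and under sums
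of words of equal length, since $\phi$ is a lower average.
\item[(c)] It is closed under inserting a letter $0$ at any position. Indeed,
$u \in P$ implies $u0 \in P$ by Lemma~\ref{lem:flower} with $U = \{u,0\}$, and
the other positions follow from~(a).
\end{itemize}
Adding a two-letter word to its rotation shows that
\begin{equation}\label{eq:pm}
(p,-m) \in P \quad\text{implies}\quad p \ge m .
\end{equation}

Let $u$ have length $n$. Write $a^+ = \max\{a,0\}$ and $a^- = \max\{-a,0\}$, and
put $p = \sum_i u_i^+$ and $m = \sum_i u_i^-$. We claim that
\begin{equation}\label{eq:claim}
u \in P \quad\text{if and only if}\quad (p,-m) \in P .
\end{equation}
Suppose that $u \in P$. Replace each letter $u_i$ by the two letters
$(u_i^+,-u_i^-)$. This only inserts zeros, so the new word is in $P$. The sum of
its $n$ rotations by an even number of positions is the word $(p,-m)$ repeated
$n$ times. By (a) and (b) this word is in $P$, and hence so is $(p,-m)$.

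Conversely, suppose that $(p,-m) \in P$. If $m=0$, then $u$ is nonnegative.
Otherwise $p \ge m>0$ by~\eqref{eq:pm}. For positions $i,j$ with $u_i>0>u_j$, let
$z^{ij}$ be the word of length $n$ with $p$ at position $i$, with $-m$ at
position $j$, and with $0$ elsewhere. It is in $P$ by (a) and (c). Since
\[
u = \sum_{i,j\,:\;u_i>0>u_j} \frac{u_i^+ u_j^-}{pm}\, z^{ij},
\]
property (b) gives $u \in P$. This proves~\eqref{eq:claim}.

Let $\kappa = \inf\{t \in \rat : (t,-1) \in P\}$, with $\inf\emptyset = \infty$.
By~\eqref{eq:pm} we have $\kappa \ge 1$, and by Lemma~\ref{lem:flower} we have
$(t,-1) \in P$ for all rational $t>\kappa$. For rational $x$, apply
\eqref{eq:claim} to the word $u-x$. Its parameters satisfy
$H_u(x) = p/\kappa-m$. If $x<e_\kappa(u)$, then $m=0$ or $p/m>\kappa$, so
$\phi(u^\omega) \ge x$. If $x>e_\kappa(u)$, then $m>0$ and $p/m<\kappa$, so
$\phi(u^\omega)<x$. Therefore $\phi(u^\omega) = e_\kappa(u)$.

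Finally, let $w \in \Words$ and $k \ge 1$, and let $U$ be the set of words of
length $k$ that occur infinitely often in $w$. Then $w \in yU^\omega$ for some
$y$. By Lemma~\ref{lem:flower}, $\phi(w)$ lies between the least and the greatest
value of $e_\kappa$ on $U$. These are the two bounds in~\eqref{eq:window}.
\qed
\end{proof}

\subsection{Optimal strategies}

We use Shapley's fixed point argument~\cite{Sha53}, followed by the classical
device of letting the discount factors tend to~$1$ (see~\cite{Bla62,ZP96}).

\begin{lemma}\label{lem:disc}
If $0 \le \lambda \le \mu \le 1$ and $\lambda<1$, then $\Disc_{\lambda,\mu}$ is
memoryless.
\end{lemma}

\begin{proof}
Fix a game graph, and assume first that $\mu<1$. For $x \in \real^Q$, let
$(Tx)(q)$ be the maximum (if player~1 owns $q$) or the minimum (if player~2 owns
$q$) of $f_a(x(q'))$ over the edges $q \xrightarrow{a} q'$. The map $T$ is a
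contraction in the maximum norm. Let $\val$ be its fixed point, and let
$\sigma^*$ and $\pi^*$ select edges that attain the extrema.

Consider a play consistent with $\sigma^*$, with states $q_0q_1\dots$ and
rewards~$w$. At every step, $\val(q_i) \le f_{w_i}(\val(q_{i+1}))$. Hence
\[
\val(q_0) \le f_{w[0,n)}(\val(q_n)) = f_{w[0,n)}(w_n)+O(\mu^n),
\]
and the payoff is at least $\val(q_0)$. In the same way, the plays consistent
with $\pi^*$ have payoff at most $\val(q_0)$. This gives~\eqref{eq:saddle}.

There are finitely many pairs of memoryless strategies, so one pair
satisfies~\eqref{eq:saddle} for a sequence of values of $\mu$ tending to~$1$. By
Lemma~\ref{lem:nested}, it also satisfies~\eqref{eq:saddle} for $\mu=1$.
\qed
\end{proof}

\begin{lemma}\label{lem:longrun}
Let $\kappa \in [1,\infty]$. Every long-run $\kappa$-expectile $\phi$ is
memoryless. In each game graph, the values and the memoryless optimal strategies
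depend only on $\kappa$.
\end{lemma}

\begin{proof}
Fix a game graph. For a state $q$ and a memoryless strategy $\tau$ of either
player, let $G(\tau,q)$ consist of the edges that occur in plays from $q$
consistent with~$\tau$. We identify finite paths with their words of rewards. We
claim that for every $t \in \real$:
\begin{quote}
all plays from $q$ consistent with $\tau$ have payoff at least $t$ (resp.\ at
most $t$) if and only if all cycles $z$ of $G(\tau,q)$ satisfy
$e_\kappa(z) \ge t$ (resp.\ $e_\kappa(z) \le t$).
\end{quote}
The condition is necessary, because a play can reach $z$ and repeat it forever.
For sufficiency, let $\kappa$ first be finite. The edges of a path $u$ of length
$k$ can be split into cycles and fewer than $\abs{Q}$ remaining edges. If
$H_z(t) \ge 0$ for all cycles $z$, then $H_u(t) \ge -C$ for a constant $C$
independent of $u$. Hence $e_\kappa(u) \ge t-C\kappa/k$. We
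apply~\eqref{eq:window} and let $k$ tend to infinity. The upper bound is
symmetric. Now let $\kappa=\infty$. Every edge that a play uses infinitely often
lies on a cycle, so the lower bound follows from~\eqref{eq:window} with $k=1$.
Every path of length $\abs{Q}$ contains a cycle, so the upper bound follows
from~\eqref{eq:window} with $k=\abs{Q}$. This proves the claim.

For $0<\varepsilon<1$, take $\lambda = 1-\varepsilon$ and
$\mu = 1-\varepsilon/\kappa$, and write $D_\varepsilon = \Disc_{\lambda,\mu}$.
Then
\[
f_a(x) = x+\varepsilon\min\{a-x,\ (a-x)/\kappa\}.
\]
Fix a regular word $yu^\omega$. The number
$x_\varepsilon = D_\varepsilon(u^\omega)$ lies in $[\min u,\max u]$, and by
Lemma~\ref{lem:nested},
\[
0 = f_u(x_\varepsilon)-x_\varepsilon
  = \varepsilon H_u(x_\varepsilon)+O(\varepsilon^2).
\]
So every limit point of $x_\varepsilon$ as $\varepsilon \to 0$ is a zero of $H_u$
in this interval, that is, $x_\varepsilon \to e_\kappa(u)$. It follows that
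$D_\varepsilon(yu^\omega) = f_y(x_\varepsilon) \to e_\kappa(u)$.

By Lemma~\ref{lem:disc}, some memoryless pair $(\sigma^*,\pi^*)$ is optimal for
$D_\varepsilon$ along a sequence $\varepsilon \to 0$. Let $yu^\omega$ be its
outcome from $q$, and let $t = e_\kappa(u)$. Apply~\eqref{eq:saddle} for
$D_\varepsilon$ to a play that reaches a cycle and repeats it forever, and pass
to the limit. We find that all cycles of $G(\sigma^*,q)$ have expectile at
least~$t$, and all cycles of $G(\pi^*,q)$ have expectile at most~$t$. By the
claim, $(\sigma^*,\pi^*)$ satisfies~\eqref{eq:saddle} for $\phi$, and the value of
$q$ is $t$. Neither $t$ nor the criterion in the claim depends on the choice of
the long-run $\kappa$-expectile~$\phi$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Both families are memoryless by Lemmas~\ref{lem:disc} and~\ref{lem:longrun}.
Conversely, let $\phi$ be a memoryless lower average, with $\lambda$ and $\mu$ as
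in Lemma~\ref{lem:recursion}. If $\lambda=1$, then Lemma~\ref{lem:expectile}
applies. If $\lambda<1$, let $w \in \Words$ and use the notation of
Lemma~\ref{lem:nested}. For $n \ge N$,
\[
w[0,n)\,\ell^\omega \;\le\; w \;\le\; w[0,n)\,W^\omega .
\]
Lemmas~\ref{lem:flower} and~\ref{lem:recursion} give $\phi(w) \in I_n$ for all
$n \ge N$. Hence $\phi(w) = \Disc_{\lambda,\mu}(w)$.

It remains to exhibit the matrices. The number $f_{w[0,n)}(w_n)$ is the minimum
of $2^n$ convex combinations of $w_0,\dots,w_n$, one for each choice of discount
factors. Listing these combinations as rows, for $n=1,2,\dots$ in turn, gives
$\Disc_{\lambda,\mu}$. For finite $\kappa$, the criterion $H_u(x) \ge 0$ yields
the well-known formula (see~\cite{BKMR14})
\[
e_\kappa\bigl(w[0,n)\bigr) =
\min_{t \in \{1,1/\kappa\}^n} \frac{\sum_{i<n} t_iw_i}{\sum_{i<n} t_i},
\]
so $\phi(w) = \li e_\kappa(w[0,n))$ is a matrix payoff in the same way. To
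check~\eqref{eq:window}, let $x$ be smaller than its left-hand side. All but
finitely many of the blocks $u = w[jk,(j+1)k)$ satisfy $H_u(x) \ge \delta$ for
some fixed $\delta>0$. Thus $H_{w[0,n)}(x) \to +\infty$, and $\phi(w) \ge x$. The
other inequality is symmetric. For $\kappa=\infty$, the identity matrix gives
$\LimInf$.
\qed
\end{proof}

\section{Weighted Average with Arbitrary Weights}\label{sec:weighted}

We now return to a single sequence of coefficients, and decide from the
coefficients alone whether the payoff function is memoryless. We keep the
notation $d_n$, $s_n$, $V_n$, $\theta_n$ of the introduction, and write
\[
A_n(w) = \frac{1}{d_n}\sum_{i<n} c_iw_i \quad (n \ge 1), \qquad
\phi(w) = \li A_n(w).
\]

\begin{theorem}\label{thm:weighted}
Let $(c_n)_{n \ge 0}$ be a sequence of real numbers with $d_n \ne 0$ for all
$n \ge 1$. Then $\phi$ is memoryless if and only if it is weakly memoryless, if
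and only if one of the following mutually exclusive conditions holds:
\begin{itemize}
\item[\rm(D)] there is $0 \le \lambda<1$ such that $c_{n+1} = \lambda c_n$ for all
$n \ge 0$;
\item[\rm(M)] $\abs{d_n}/s_n \to 1$ and $V_n/s_n \to 0$;
\item[\rm(L)] $\abs{d_n}/s_n \to 1$, and
$\ls \min\{\theta_n,\dots,\theta_{n+k-1}\} = 1$ for every $k \ge 1$.
\end{itemize}
Under {\rm(D)}, $\phi = \DiscSum_\lambda$. Under {\rm(M)} and {\rm(L)}, $\phi$ has
the same values and the same memoryless optimal strategies in every game graph as
$\MeanPayoff$ and $\LimInf$, respectively.
\end{theorem}

\paragraph{Remark.}
The version of $\phi$ with $\limsup$ is $w \mapsto -\phi(-w)$. Exchanging the
players shows that the same three conditions characterize it, with the greatest
reward seen infinitely often in place of $\LimInf$.

\smallskip
The proof distinguishes whether $s_n$ is bounded or tends to infinity.

\subsection{Converging sum of weights}

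This case is essentially~\cite[Theorem~3.1]{CDS11}. We repeat the argument in a
form that needs only the weak hypothesis.

\begin{lemma}\label{lem:conv}
If $\phi$ is weakly memoryless and $s_n$ is bounded, then {\rm(D)} holds.
\end{lemma}

\begin{proof}
The sequence $d_n$ has a limit $d$. Lemma~\ref{lem:flower}, applied to
$10^\omega$ and to its negative, shows that $c_0/d_n$ is bounded. Since
$c_0 \ne 0$, we have $d \ne 0$. After dividing the coefficients by $d$, we have
$\phi(w) = \sum_i c_iw_i$ and $c_i = \phi(0^i10^\omega) \ge 0$.

Let $S_0 = \sum_i c_{2i}>0$ and $S_1 = \sum_i c_{2i+1}$. If $a,b$ are rational and
$aS_0+bS_1>0$, then Lemma~\ref{lem:flower} with $U = \{0,(a,b)\}$ gives
\[
ac_i+bc_{i+1} = \phi\bigl(0^i(a,b)0^\omega\bigr) \ge 0 .
\]
By density, $ac_i+bc_{i+1} \ge 0$ for all real $a,b$ with $aS_0+bS_1 \ge 0$. The
choices $(a,b) = \pm(S_1,-S_0)$ give $c_{i+1} = \lambda c_i$ with
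$\lambda = S_1/S_0$. Since $s_n$ is bounded, $\lambda<1$.
\qed
\end{proof}

\subsection{Diverging sum of weights}

Here we assume that $s_n \to \infty$. The first step removes the signs of the
coefficients. The partial sums $d_n$ may still change sign infinitely often.

\begin{lemma}\label{lem:signs}
If $\phi$ is weakly memoryless, then $\abs{d_n}/s_n \to 1$. Whenever
$\abs{d_n}/s_n \to 1$, replacing each $c_n$ by $\abs{c_n}$ changes neither $\phi$
nor the validity of {\rm(M)} and {\rm(L)}.
\end{lemma}

\begin{proof}
Suppose that $\abs{d_n} \le (1-2\eta)s_n$ for some $\eta>0$ and infinitely
many~$n$. For such $n$, the coefficients $c_i$ with $i<n$ and $c_id_n<0$ have
total absolute value $(s_n-\abs{d_n})/2 \ge \eta s_n$. Put $n_0=0$, and choose
such indices $n_1<n_2<\cdots$ with $s_{n_{j-1}} \le \eta s_{n_j}/4$. For
$n_{j-1} \le i<n_j$, let $w_i=1$ if $c_id_{n_j}<0$, and $w_i=0$ otherwise. Then
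\[
A_{n_j}(w) \le \frac{-\eta s_{n_j}+2s_{n_{j-1}}}{\abs{d_{n_j}}} \le -\frac{\eta}{2}.
\]
So $\phi(w)<0 \le \min w$, which contradicts Lemma~\ref{lem:flower}.

Now assume that $\abs{d_n}/s_n \to 1$, and let $\epsilon_n$ be the sign of $d_n$.
We have
\[
\sum_{i<n}\bigl|\,\abs{c_i}-\epsilon_nc_i\,\bigr| = s_n-\abs{d_n} = o(s_n).
\]
Therefore $\sum_{i<n}\bigl|\,c_i/d_n-\abs{c_i}/s_n\bigr| \to 0$, and the two
sequences define the same payoff function. The replacement changes $V_n$ by at
most $2(s_n-\abs{d_n})$, and it changes neither $s_n$ nor $\theta_n$.
\qed
\end{proof}

In Lemmas~\ref{lem:prefix} to~\ref{lem:suff} we assume that $c_n \ge 0$ for all
$n$, so that $d_n = s_n \to \infty$. Then $\phi(w)$ does not change when finitely
many letters of $w$ are modified, and
\begin{equation}\label{eq:step}
A_{n+1}(w) = (1-\theta_n)A_n(w)+\theta_nw_n \qquad (n \ge 1).
\end{equation}

\begin{lemma}\label{lem:prefix}
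If $\phi$ is weakly memoryless, then it is a long-run $\kappa$-expectile for some
$\kappa \in [1,\infty]$.
\end{lemma}

\begin{proof}
For every rational $b$ we have $\phi(yu^\omega) = \phi(b^{\abs{y}}u^\omega)$. By
Lemma~\ref{lem:flower} with $U = \{b,u\}$, this number lies between $b$ and
$\phi(u^\omega)$. Letting $b$ tend to $\phi(u^\omega)$ gives
$\phi(yu^\omega) = \phi(u^\omega)$, and Lemma~\ref{lem:expectile} applies.
\qed
\end{proof}

The next two lemmas show that only $\kappa=1$ and $\kappa=\infty$ are possible,
and derive the corresponding conditions. The first one uses two graphs of a kind
already considered in~\cite{CDS11}: a loop together with a cycle of length two
(see also~\cite{DT21}), and the two cycles $01$ and $10$. On the latter, we let
both players exploit the coefficients.

\begin{lemma}\label{lem:M}
If $\phi$ is a long-run $\kappa$-expectile with $\kappa<\infty$, then $\kappa=1$
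and {\rm(M)} holds.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:longrun}, $\phi$ is memoryless, so Lemma~\ref{lem:flower} is
available. We first show that $\theta_n \to 0$. Let $K \ge \kappa$ be an integer,
so that $e_\kappa(-1,K) \ge 0$. Suppose that $\theta_n \ge \eta>0$ for infinitely
many~$n$. Choose such indices $n_1<n_2<\cdots$ with $n_{j+1} \ge n_j+2$ and
$Ks_{n_j+2} \le \eta s_{n_{j+1}}/2$. Let $w$ have the letters $-1$ and $K$ at
positions $n_j$ and $n_j+1$ for every $j$, and $0$ elsewhere. Then
\[
A_{n_{j+1}+1}(w) \le \frac{Ks_{n_j+2}}{s_{n_{j+1}+1}}-\theta_{n_{j+1}}
\le -\frac{\eta}{2}.
\]
But Lemma~\ref{lem:flower} with $U = \{0,(-1,K)\}$ gives $\phi(w) \ge 0$, a
contradiction.

Fix $r \in \{0,1\}$, and group the positions from $r$ on into consecutive pairs.
Let $w^+ \in 0^r\{01,10\}^\omega$ have its letter $1$ on a position with the
larger coefficient in each pair, and let $w^- \in 0^r\{01,10\}^\omega$ have it on
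the other position. By Lemma~\ref{lem:flower},
$\phi(w^+) = \phi(w^-) = 1/(1+\kappa)$. Let $\Delta^r_n$ be the sum of
$\abs{c_{i+1}-c_i}$ over the pairs $\{i,i+1\}$ with $i+1<n$. The unpaired
positions below $n$ have weight at most $c_0+c_{n-1} = o(s_n)$, so
\[
A_n(w^\pm) = \frac12 \pm \frac{\Delta^r_n}{2s_n}+o(1).
\]
Thus $\phi(w^+) \ge 1/2$, which forces $\kappa=1$. Then $\phi(w^-) = 1/2$, which
forces $\Delta^r_n/s_n \to 0$. Since $V_n = c_0+\Delta^0_n+\Delta^1_n$,
condition~(M) follows.
\qed
\end{proof}

\begin{lemma}\label{lem:L}
If $\phi$ is a long-run $\infty$-expectile, then {\rm(L)} holds.
\end{lemma}

\begin{proof}
Suppose that (L) fails for some $k$. It then fails for all larger $k$, so we may
take $k \ge 2$. There are $0<\eta<1$ and $N \ge 1$ such that each block
$B_j = [N+jk,\,N+(j+1)k)$, $j \ge 0$, contains a position $i$ with
$\theta_i \le 1-\eta$. In each block, select one position at which $\theta$ is
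minimal. Let $w$ be $0$ at the selected positions and $1$ elsewhere. Every window
of length $2k$ beyond $N$ contains a $0$, so $\phi(w) \le 0$
by~\eqref{eq:window}.

Let $i$ be the selected position of $B_j$. If $i+1 \in B_j$, then
\[
c_{i+1} = \theta_{i+1}s_{i+2} \ge \theta_is_{i+1} = c_i .
\]
Otherwise $i-1 \in B_j$, and
\[
c_{i-1} = \theta_{i-1}s_i \ge \theta_is_i = \theta_i(1-\theta_i)s_{i+1}
= (1-\theta_i)c_i \ge \eta c_i .
\]
In both cases the letters $1$ carry a fraction at least
$\eta/(1+\eta) \ge \eta/2$ of the weight of the block. Hence
$A_{N+jk}(w) \ge \eta/2$ for all $j$. By~\eqref{eq:step}, the average $A_n(w)$ can
decrease only once within a block, at the selected position $i$, where it is
multiplied by $1-\theta_i \ge \eta$. So $\phi(w) \ge \eta^2/2$, a contradiction.
\qed
\end{proof}

We turn to the converse. The first half of the next lemma is Lorentz's
argument~\cite{Lor48}.

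\begin{lemma}\label{lem:suff}
Under {\rm(M)}, $\phi$ is a long-run $1$-expectile. Under {\rm(L)}, it is a
long-run $\infty$-expectile.
\end{lemma}

\begin{proof}
Fix $w \in \Words$ and $k \ge 1$, and let $W = \max_i\abs{w_i}$. As the
coefficients are nonnegative and $s_n \to \infty$, every $v \in \Words$ satisfies
\begin{equation}\label{eq:regular}
\li v_n \le \phi(v) \le \ls v_n .
\end{equation}

Assume (M). Summation by parts and the bound $c_{n-1} \le V_n$ give
\[
\Bigl|\sum_{i<n} c_i(w_i-w_{i+1})\Bigr| =
\Bigl|c_0w_0+\sum_{0<i<n}(c_i-c_{i-1})w_i-c_{n-1}w_n\Bigr| \le 2WV_n = o(s_n).
\]
So deleting the first letter of a word changes $A_n$ by $o(1)$. The word $v$
defined by $v_n = e_1(w[n,n+k))$ is the mean of $k$ shifts of $w$, and therefore
$\phi(w) = \phi(v)$. Now~\eqref{eq:regular} for $v$ is~\eqref{eq:window} for $w$.

Assume (L). The left inequality of~\eqref{eq:window} follows
from~\eqref{eq:regular}. Given $\varepsilon>0$, there are infinitely many $n$ such
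that $\theta_i \ge 1-\varepsilon$ for all $i \in [n,n+k)$. For each of them, take
$i$ in this interval with $w_i$ minimal. By~\eqref{eq:step},
\[
A_{i+1}(w) \le w_i+2W\varepsilon = e_\infty\bigl(w[n,n+k)\bigr)+2W\varepsilon .
\]
Letting $n \to \infty$ and then $\varepsilon \to 0$ gives the right inequality
of~\eqref{eq:window}.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:weighted}]
Under (D), $s_n$ is bounded. Under (M), $s_n \to \infty$ because
$V_n \ge \abs{c_0}>0$, and $\theta_n \le V_{n+1}/s_{n+1} \to 0$. Under (L),
$\theta_n$ does not tend to $0$, which also forces $s_n \to \infty$. So the
conditions are mutually exclusive.

Let $\phi$ be weakly memoryless. If $s_n$ is bounded, then (D) holds by
Lemma~\ref{lem:conv}. Otherwise, Lemma~\ref{lem:signs} gives
$\abs{d_n}/s_n \to 1$ and lets us assume that $c_n \ge 0$. Then
Lemmas~\ref{lem:prefix}, \ref{lem:M} and~\ref{lem:L} give (M) or (L).

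Conversely, under (D) we have $\phi = \Disc_{\lambda,\lambda}$, which is
memoryless by Lemma~\ref{lem:disc}. Under (M) or (L), Lemmas~\ref{lem:signs}
and~\ref{lem:suff} show that $\phi$ is a long-run $\kappa$-expectile, with
$\kappa=1$ or $\kappa=\infty$ respectively. By Lemma~\ref{lem:longrun} it is
memoryless, with the same values and memoryless optimal strategies as
$\MeanPayoff$ or $\LimInf$.
\qed
\end{proof}

\subsection{Examples}\label{sec:examples}

For sequences with a growth rate, the criterion takes a simple form.

\begin{corollary}
Let $c_n>0$ with $\sum_n c_n = \infty$, and assume that $c_{n+1}/c_n$ tends to a
limit $\rho \in [1,\infty]$. Then $\phi$ is memoryless if and only if $\rho=1$ or
$\rho=\infty$.
\end{corollary}

\begin{proof}
If $\rho=1$, then $\abs{c_n-c_{n-1}} = o(c_n)$, and (M) holds. If $\rho>1$, then
$s_n/s_{n+1} \to 1/\rho$ by the Stolz--Ces\`aro theorem, so
$\theta_n \to 1-1/\rho>0$. This excludes (M), and (L) holds exactly when
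$\rho=\infty$.
\qed
\end{proof}

Thus $c_n = 2^{n^\alpha}$ gives the values of $\MeanPayoff$ for $0<\alpha<1$,
requires memory for $\alpha=1$, and gives the values of $\LimInf$ for $\alpha>1$.
For $c_n = n!$ we have $\theta_n \to 1$, and $\phi$ equals $\LimInf$ on all words
by~\eqref{eq:step}.

Our last example shows that (M) cannot be weakened to agreement with the mean
payoff on regular words, even for bounded positive coefficients. It refutes the
``if'' part of~\cite[Theorem~4.1]{CDS11}. Let
\[
c_n = 2+(-1)^{n+\lfloor\sqrt n\rfloor} \in \{1,3\}.
\]
On an arithmetic progression with even difference $k$, the sign $(-1)^n$ is
constant, and the interval $[j^2,(j+1)^2)$ contains $(2j+1)/k+O(1)$ terms of the
progression. The contributions of two consecutive intervals to $\sum(c_n-2)$
therefore cancel up to $O(1)$. So the coefficients of the progression with index
below $N$ add up to $2N/k+O(\sqrt N)$. Every regular word has an even period, and
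hence $\phi = \MeanPayoff$ on regular words.

Now let player~1 choose repeatedly between the two cycles $01$ and $10$. Both
memoryless strategies yield $1/2$. However, all but $O(\sqrt N)$ of the first $N$
pairs $(c_{2i},c_{2i+1})$ consist of a $1$ and a $3$. By placing the reward $1$ on
the larger coefficient, player~1 obtains~$3/4$.

\smallskip\noindent{\em Open question.}
Both theorems require memoryless strategies for the two players. It would be
interesting to know which weighted averages, and which lower averages, remain
when this is required of player~1 only, or when finite memory is allowed.

\end{document}
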